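# Bi-directional Communication that Adapts to the Loss Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered methods for distributed learning skip messages that carry little information, yet their nonconvex guarantees describe only the hardest objectives. We give a scheme with triggers on both the clients and the server whose convergence rate and message counts are controlled by how many nearly critical values the objective has. The scheme needs no bound on heterogeneity and no knowledge of the horizon or of the landscape. It always attains the optimal rate $O(1/\sqrt{NT}+1/T)$, and it attains $o(1/\sqrt T)$ on every fixed problem. If $O(\epsilon^{-a})$ intervals of length $\epsilon^2$ cover the $\epsilon$-critical values, the leading term improves to $(NT)^{-2/(2+a)}$, and $O((NT)^{a/(2+a)})$ broadcasts suffice. Both bounds are optimal simultaneously for all $a\in(0,2)$.

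## 1. Introduction

When many devices train one model over a slow network, sending a gradient often costs more than computing it. We consider $N$ clients that are connected to a server and solve

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)\quad\text{with}\quad f(\mathbf x)=\frac1N\sum_{i=1}^N f_i(\mathbf x).$$

In iteration $t$, each client computes one stochastic gradient of its own function at the shared point $\mathbf x^{(t)}$. Each client may then upload a message, and the server may broadcast one. We measure the error by

$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x^{(t)})\|^2 .$$

Avdiukhin et al. (2021) introduced PROCRASTINATOR, which skips messages in both directions. For smoothness $L$, initial gap $F$, variance $\sigma^2$ and bounded heterogeneity, their main result (Theorem 5 in their paper) is

$$\mathcal E_T=O\left(\frac{\sqrt{LF}\,\sigma}{\sqrt{NT}}+\Big(\frac{FL\sqrt{c_2}}{T}\Big)^{2/3}+\frac{FL\sqrt{c_1}}{T}\right),\tag{1}$$

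where $c_1$ and $c_2$ grow with the heterogeneity and the trigger thresholds. They do not bound the number of messages.

Later methods avoid the middle term of (1), and the first term is optimal in the worst case. In this paper we improve the first term by making it depend on the objective. We show that triggers can detect how hard the objective is, and can use this to lower both the error and the communication.

### 1.1. Related Works

**(i) Worst-case rates.** With $R$ scheduled rounds, minibatch SGD (Dekel et al., 2012; Ghadimi & Lan, 2013) and FedAvg-M (Cheng et al., 2024) have error $O(\sigma\sqrt{LF/(NT)}+LF/R)$ for arbitrary heterogeneity. The first term matches the lower bound of Arjevani et al. (2023). Triggered uploads appear in LAG (Chen, Giannakis et al., 2018) and LENA (Shokri Ghadikolaei et al., 2021). Our client trigger is of the LAG type.

**(ii) Gradient domination.** Faster rates are known under a global Polyak–Łojasiewicz (PL) inequality with a known exponent (Fontaine et al., 2021; Fatkhullin et al., 2022), and Masiha et al. (2026) give lower bounds. Our exponents agree with theirs on such functions. Yu & Jin (2019) use logarithmically many rounds under PL. Horváth et al. (2020) adapt to the PL constant by variance reduction, and Elhishi et al. (2026) study restarts under Łojasiewicz-type inequalities. A global inequality of this kind excludes saddle points and suboptimal local minima. Local inequalities allow them and yield asymptotic rates (Tadić, 2015).

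**(iii) Adaptive sampling.** Matching the batch size to the gradient norm is an idea of Byrd et al. (2012), also used by Levy (2017). From stochastic trust-region methods we take the doubling and halving of a radius, and the potential that adds its square to the function value (Chen, Menickelly & Scheinberg, 2018; Blanchet et al., 2019; Jin et al., 2023).

The closest algorithm is CEAL (Salgia et al., 2023), whose server waits until the averaged gradient exceeds the noise level. CEAL is analyzed for identical strongly convex functions with sub-Gaussian noise, and its batches never shrink. On a nonconvex objective the gradient can become small and then large again many times. The batches must therefore shrink as well as grow, and estimation errors must not keep returning the iterate to flat regions it has already crossed.

### 1.2. Our contributions

We propose LOOKOUT (Algorithm 1). Let $\mathcal N(\epsilon)$ be the number of intervals of length $\epsilon^2/L$ needed to cover $\{f(\mathbf x):\|\nabla f(\mathbf x)\|\le\epsilon\}$. Such covering numbers come from quantitative Sard theory (Yomdin, 1983). We show that $\mathcal N(\epsilon)$ can replace the usual worst-case count $LF/\epsilon^2$.

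**Theorem 1** (Informal, see Theorem 6 and Corollary 7)**.** *For smooth $f$, bounded variance and arbitrary heterogeneity, one run of Algorithm 1 satisfies all of the following bounds, up to an additive $O(1/T)$ in the error.*

| Objective | Error $\mathcal E_T$ | Expected broadcasts |
|---|---|---|
| any | $O((NT)^{-1/2})$ | $O((NT)^{1/2})$ |
| any fixed problem, as $T\to\infty$ | $o(T^{-1/2})$ | $o(T^{1/2})$ |
| $\mathcal N(\epsilon)=O(\epsilon^{-a})$, $0<a<2$ | $O((NT)^{-2/(2+a)})$ | $O((NT)^{a/(2+a)})$ |
| $\mathcal N(\epsilon)=O(1)$ | $O\big(\frac{\ln (NT)\ln\ln (NT)}{NT}\big)$ | $O(\ln (NT))$ |

The first row already improves (1) under weaker assumptions, and it matches the best known general bound. The other rows go beyond that bound. They allow saddle points and suboptimal minima, and their error includes every iterate of the run. Real analytic objectives have $a<1$ on compact sets, and objectives with nondegenerate critical points have $a=0$ there.

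Section 4 gives lower bounds for arbitrary randomized protocols. It also gives a function in the last row on which minibatch SGD has error $\Omega(1/\sqrt{NT})$ for every predetermined schedule of batch sizes and of step sizes at most $1/(2L)$.

## 2. Preliminaries

Write $f^\star=\inf f$ and $\operatorname{avg}_i a_i=\frac1N\sum_i a_i$. The algorithm receives positive numbers $L,F,\sigma$ that satisfy the following.

**Assumption A.** *$\nabla f$ is $L$-Lipschitz, and $f(\mathbf x^{(0)})-f^\star\le F$.*

**Assumption B.** *Each oracle call uses fresh independent randomness, and*
$$\mathbb E[\mathbf g_i(\mathbf x)]=\nabla f_i(\mathbf x),\qquad \mathbb E\|\mathbf g_i(\mathbf x)-\nabla f_i(\mathbf x)\|^2\le\sigma^2 .$$

Bound (1) also requires the next assumption. Our upper bounds do not use it, and our lower bounds hold even with it.

**Assumption C.** *$\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\alpha\|\nabla f(\mathbf x)\|^2+\beta$ for all $i$ and $\mathbf x$.*

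For a closed set $X\ni\mathbf x^{(0)}$, let $\mathcal N_X(\epsilon)$ be the least number of closed intervals of length $\epsilon^2/L$ that cover
$$\{f(\mathbf x):\ \mathbf x\in X,\ \|\nabla f(\mathbf x)\|\le\epsilon\}.$$
This number may be infinite. We omit $X$ when $X=\mathbb R^d$. For example, the PL inequality $\|\nabla f\|^2\ge2\mu(f-f^\star)$ gives $\mathcal N(\epsilon)\le\lceil L/(2\mu)\rceil$.

For each *level* $j\in\mathbb Z$, define
$$\epsilon_j=2^{-j}\sqrt{2LF},\qquad s_j=\frac{\Lambda\sigma^2}{N\epsilon_j^2},\qquad\Lambda=10^{11}.$$
We have not optimized the constants. Assumption A implies $\|\nabla f(\mathbf x^{(0)})\|\le\epsilon_0$. A level is *quiet* if $s_j\le1$ and *noisy* otherwise.

## 3. Algorithm and Analysis

### 3.1. Algorithm

Iterations are grouped into rounds. Throughout round $k$, the iterate $\mathbf x^{(t)}$ equals a fixed point $\mathbf x_k$.

---

**Algorithm 1** LOOKOUT

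Set $\mathbf x_1=\mathbf x^{(0)}$, $j_1=0$, and $\mathbf d_i=\mathbf 0$ for all $i$. For $k=1,2,\dots$:

1. Let $\delta_k=\epsilon_{j_k}$ and $r_k=\#\{l\le k:j_l=j_k\}$. Set $b_k=1$ if $j_k$ is quiet, and $b_k=1+2\lceil\ln(k/r_k)\rceil$ otherwise.
2. Run $b_k$ blocks of $\lceil s_{j_k}\rceil$ iterations each. In each block:
   - Client $i$ computes the mean $\bar{\mathbf g}_i$ of its stochastic gradients at $\mathbf x_k$.
   - **Client trigger.** If $\|\bar{\mathbf g}_i-\mathbf d_i\|>\delta_k/48$, the client sets $\mathbf d_i\leftarrow\bar{\mathbf g}_i$ and uploads it.
   - The server records $\operatorname{avg}_i\mathbf d_i$.
3. Among the balls that are centered at a recorded vector of this round and contain more than half of these $b_k$ vectors, take a smallest one. Call its center $\mathbf u_k$.
4. **Server trigger.**
   - If $\|\mathbf u_k\|\ge\delta_k/2$, broadcast $\mathbf x_{k+1}=\mathbf x_k-\frac{\delta_k}{4L}\frac{\mathbf u_k}{\|\mathbf u_k\|}$ and set $j_{k+1}=j_k-1$.
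   - Otherwise stay silent, and set $\mathbf x_{k+1}=\mathbf x_k$ and $j_{k+1}=j_k+1$.

---

The clients see whether a broadcast occurred, so they can compute $j_k$, $r_k$ and $b_k$ themselves. Step 3 is the median rule of Nemirovski & Yudin (1983).

The new ingredient is the choice of $b_k$. An escape from a saddle point passes through many levels, and an estimation error at any of them could undo it. A union bound over all rounds would prevent this, but would put a logarithm into the rate. We instead buy extra confidence only at levels that have been visited rarely. This makes the risk summable along an escape. Its total cost is governed by the entropy of the visited levels.

### 3.2. Convergence Analysis

All proofs are in Appendix A. Let $\mathbb E_k$ and $\mathbb P_k$ condition on the history before round $k$, and let
$$\rho_k=\max\{1,\|\nabla f(\mathbf x_k)\|/\delta_k\}.$$
Round $k$ is *regular* if $\rho_k=1$. It *fails* if $\|\mathbf u_k-\nabla f(\mathbf x_k)\|>\rho_k\delta_k/8$. Set $p_k=s_{j_k}$ at quiet levels and $p_k=(r_k/k)^2$ at noisy levels, so that $p_k\le1$. Let $\eta=10^{-7}$.

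**Lemma 2.** *$\mathbb P_k(\text{round }k\text{ fails})\le\eta p_k/\rho_k^2$.*

A round that does not fail decreases a potential, whether or not the server speaks.

**Lemma 3.** *Let $\Phi_k=192L(f(\mathbf x_k)-f^\star)+3\delta_k^2$ and $Z_k=65\rho_k\delta_k^2\,\mathbf 1[\text{round }k\text{ fails}]$. Then*
$$\Phi_{k+1}\le\Phi_k-2\delta_k^2+Z_k,\qquad\mathbb E_kZ_k\le\delta_k^2,\qquad\mathbb E_kZ_k^2\le65^2\eta p_k\delta_k^4 .$$
*In particular, $\mathbb E\sum_{k\ge1}\delta_k^2\le\Phi_1\le99\epsilon_0^2$.*

The next lemma is the central one. It shows that the algorithm rarely revisits a function value, although it never observes function values and can move uphill.

**Lemma 4.** *For every level $j$ and every interval $I$ of length $\epsilon_j^2/L$,*
$$\mathbb E\,\#\{k\ge1:\ j_k=j,\ f(\mathbf x_k)\in I\}\le770 .$$

In a regular round, $f(\mathbf x_k)$ is a $\delta_k$-critical value, so Lemma 4 bounds the number of regular rounds. The remaining rounds can be charged to them. Let $T_X$ be the smaller of $T$ and the first $t$ with $\mathbf x^{(t)}\notin X$. Let $\bar k$ be the number of rounds that begin before iteration $T_X$.

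**Lemma 5.** *If $\phi:\mathbb Z\to(0,\infty)$ satisfies $\phi(j\pm1)\le4\phi(j)$, then*
$$\mathbb E\sum_{k\le\bar k}\phi(j_k)\rho_k^4\le196\,G_\phi,\qquad\text{where}\quad G_\phi=\mathbb E\sum_{k\le\bar k,\ k\text{ regular}}\phi(j_k).$$

These lemmas give the main result.

**Theorem 6.** *Suppose Assumptions A and B hold. Fix $T\ge1$ and a closed set $X\ni\mathbf x^{(0)}$. Let $M=2LFNT/\sigma^2$ and $n_j=\min\{\mathcal N_X(\epsilon_j),4^j\}$, and define*
$$R=\min_{J\ge0}\Big\{\frac{M}{4^J}+\sum_{j=0}^Jn_j\Big\},\qquad Q=\min_{J\ge0}\Big\{\frac M{4^J}+\sum_{j=0}^Jn_j\ln(e+J-j)\Big\}.$$
*Then Algorithm 1 satisfies*
$$\frac1T\,\mathbb E\sum_{t<T_X}\|\nabla f(\mathbf x^{(t)})\|^2=O\left(\frac{\sigma^2Q}{NT}+\frac{LF}T\right).$$
*During these iterations, the server makes $O(R)$ broadcasts and each client makes $O(Q)$ uploads in expectation. All constants are absolute. For $X=\mathbb R^d$, the left side is $\mathcal E_T$.*

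**Corollary 7.** *Under Assumptions A and B, the following hold, with messages counted per node and in expectation.*

1. *For every $T$, $\mathcal E_T=O\big(\sigma\sqrt{LF/(NT)}+LF/T\big)$, with $O(\sqrt M)$ messages.*
2. *For every fixed problem, $\mathcal E_T=o(T^{-1/2})$ as $T\to\infty$, with $o(\sqrt T)$ messages.*
3. *If $\mathcal N(\epsilon_j)\le\kappa2^{aj}$ for all $j\ge0$, where $0<a<2$, and $M\ge\kappa$, then*
$$\mathcal E_T=O_a\Big(LF\,(\kappa/M)^{\frac2{2+a}}+LF/T\Big),\quad\text{with } O_a\big(\kappa(M/\kappa)^{\frac a{2+a}}\big)\text{ messages.}$$
4. *If $\mathcal N(\epsilon_j)\le\kappa$ for all $j\ge0$ and $M\ge16$, then $R=O(\kappa\ln M)$ and $Q=O(\kappa\ln M\ln\ln M)$.*

**Corollary 8.** *Suppose in addition that $f$ is real analytic with bounded sublevel sets, and let $\zeta\in(0,1)$. There are $a\in(0,1)$ and $C$, depending only on $f,L,F,\zeta$, such that the following holds whenever $M\ge C$. With probability at least $1-\zeta$,*
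$$\frac1T\sum_{t<T}\|\nabla f(\mathbf x^{(t)})\|^2\le C\big(M^{-\frac2{2+a}}+T^{-1}\big),$$
*and each client's uploads, as well as the broadcasts, number at most $CM^{a/(2+a)}$.*

*If analyticity is replaced by the condition that $f$ is $C^2$ with only nondegenerate critical points, the same holds with $a=0$ and an extra factor $\ln M\ln\ln M$.*

## 4. Lower Bounds

A *protocol* is any randomized algorithm in which each client makes one oracle call per iteration. A client chooses its query from its own past responses, the past broadcasts and their timing, and shared randomness. The broadcasts and the iterates $\mathbf x^{(t)}$ may depend on all past responses of all clients. Uploads are therefore free, and messages have unlimited size.

Fix $q<4$ and a sequence $\nu$ with $\nu_j\le\nu_{j+1}\le q\nu_j$, where $\nu_0$ is at least a constant depending on $q$. Let $\mathcal P(\nu)$ consist of the problems, in all dimensions, that satisfy Assumptions A–C with $\alpha=0$ and $\beta=O(LF)$, and have $\mathcal N(\epsilon_j)\le\nu_j$ for all $j\ge0$. Let $R_\nu$ be the quantity $R$ with $\nu_j$ in place of $n_j$.

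**Theorem 9.** *Fix $N\ge2$, $L$, $F$, $\sigma$ and $\nu$.*

1. *For all large $T$, every protocol has $\mathcal E_T=\Omega_q(\sigma^2R_\nu/(NT))$ on some problem in $\mathcal P(\nu)$.*
2. *For all large $J$ and every $T$, a protocol with $\mathcal E_T<\epsilon_J^2/2$ throughout $\mathcal P(\nu)$ makes $\Omega_q(\sum_{j\le J}\nu_j)$ broadcasts in expectation on some problem in $\mathcal P(\nu)$.*

For $\nu_j=\kappa2^{aj}$ with $0<a<2$, both parts match Corollary 7 up to constants. For $a=0$, the broadcast count matches up to a constant. For every admissible $\nu$, the error matches within a factor $O(\ln\ln M)$, because it suffices to take $J=O(\ln M)$ in Theorem 6.

Tuning SGD in advance does not give these rates.

**Proposition 10.** *Let every client hold $f(x,y)=\cos x+y^2/2$, with Gaussian noise of variance $\sigma^2$ added to $\partial_yf$. Then $L=1$ and $\mathcal N(\epsilon)\le4$ for all $\epsilon$. For every $T$ and every deterministic schedule of batch sizes and of step sizes in $[0,1/2]$, there is a starting point $(x,0)$ from which minibatch SGD has*
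$$\mathcal E_T=\Omega\big(\min\{1,\sigma/\sqrt{NT}\}\big).$$

## 5. Conclusion

Triggers in both directions can improve the convergence rate as well as save messages. One algorithm attains the optimal error and broadcast count for every polynomial growth rate $a\in(0,2)$ of the nearly critical values, and it keeps the optimal worst-case guarantee.

Several limits remain. The algorithm needs $L$, $F$ and $\sigma$, and its constants are far too large for direct use. A $\ln\ln M$ gap remains in the error when $\mathcal N$ is bounded. We do not claim that the number of uploads is optimal.

## References

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Avdiukhin, D., Ivkin, N., Stich, S. U., and Braverman, V. Bi-directional adaptive communication for heterogenous distributed learning. *FL-ICML Workshop*, 2021.

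Blanchet, J., Cartis, C., Menickelly, M., and Scheinberg, K. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.*, 2019.

Byrd, R., Chin, G., Nocedal, J., and Wu, Y. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

Chen, R., Menickelly, M., and Scheinberg, K. Stochastic optimization using a trust-region method and random models. *Math. Program.*, 2018.

Chen, T., Giannakis, G., Sun, T., and Yin, W. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

Cheng, Z., Huang, X., Wu, P., and Yuan, K. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.

Dekel, O., Gilad-Bachrach, R., Shamir, O., and Xiao, L. Optimal distributed online prediction using mini-batches. *JMLR*, 2012.

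Elhishi, A., Roux, C., and d'Aspremont, A. Restart and adaptive acceleration in stochastic gradient methods. arXiv:2606.21354, 2026.

Fatkhullin, I., Etesami, J., He, N., and Kiyavash, N. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.

Fontaine, X., De Bortoli, V., and Durmus, A. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

Hájek, J. and Rényi, A. Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.*, 1955.

Horváth, S., Lei, L., Richtárik, P., and Jordan, M. I. Adaptivity of stochastic gradient methods for nonconvex optimization. arXiv:2002.05359, 2020.

Jin, B., Scheinberg, K., and Xie, M. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. arXiv:2303.06838, 2023.

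Levy, K. Online to offline conversions, universality and adaptive minibatch sizes. *NeurIPS*, 2017.

Łojasiewicz, S. Une propriété topologique des sous-ensembles analytiques réels. *Les Équations aux Dérivées Partielles*, 1963.

Masiha, S., Kiyavash, N., and Thiran, P. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Salgia, S., Gabay, T., Zhao, Q., and Cohen, K. A communication-efficient adaptive algorithm for federated learning under cumulative regret. arXiv:2301.08869, 2023.

Shokri Ghadikolaei, H., Stich, S., and Jaggi, M. LENA: Communication-efficient distributed learning with self-triggered gradient uploads. *AISTATS*, 2021.

Tadić, V. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.

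Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.

Yu, H. and Jin, R. On the computation and communication complexity of parallel SGD with dynamic batch sizes for stochastic non-convex optimization. *ICML*, 2019.

Yue, P., Fang, C., and Lin, Z. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

## A. Convergence Proof

### A.1. Proofs of the Lemmas

**Proof of Lemma 2.** We drop the index $k$. The client trigger keeps each recorded vector within $\delta/48$ of $\operatorname{avg}_i\bar{\mathbf g}_i$. Call a block *bad* if $\|\operatorname{avg}_i\bar{\mathbf g}_i-\nabla f(\mathbf x)\|>\rho\delta/48$. These events are conditionally independent. By Chebyshev's inequality, each has probability at most
$$\frac{48^2\sigma^2}{N\lceil s_j\rceil\rho^2\delta^2}\le\frac\theta4,\qquad\text{where }\theta=\frac{\eta\min\{1,s_j\}}{\rho^2}.$$

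Suppose more than half of the blocks are not bad. Their recorded vectors lie within $\rho\delta/24$ of $\nabla f(\mathbf x)$. The ball chosen in Step 3 then has radius at most $\rho\delta/12$ and contains one of them. Hence $\|\mathbf u-\nabla f(\mathbf x)\|\le\rho\delta/8$.

Since $b$ is odd, the failure probability is at most $2^b(\theta/4)^{(b+1)/2}\le\theta^{(b+1)/2}$. At a quiet level this equals $\eta s_j/\rho^2$. At a noisy level it is at most $\eta\rho^{-2}\eta^{\ln(k/r_k)}\le\eta\rho^{-2}(r_k/k)^2$. □

**Proof of Lemma 3.** A silent round changes $\Phi$ by $-\frac94\delta_k^2$. In a round with a broadcast, smoothness and $\delta_{k+1}=2\delta_k$ give
$$\Phi_{k+1}-\Phi_k\le-48\,\delta_k\Big\langle\nabla f(\mathbf x_k),\frac{\mathbf u_k}{\|\mathbf u_k\|}\Big\rangle+15\delta_k^2 .$$

Suppose the round does not fail. Then the inner product is at least $\|\mathbf u_k\|-\rho_k\delta_k/8\ge3\delta_k/8$. Here we use $\|\mathbf u_k\|\ge\delta_k/2$ if $\rho_k=1$, and $\|\mathbf u_k\|\ge\frac78\rho_k\delta_k$ if $\rho_k>1$. So the change is at most $-3\delta_k^2$. If the round fails, the change is at most $63\rho_k\delta_k^2\le Z_k-2\delta_k^2$.

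The moment bounds follow from Lemma 2. Thus $\mathbb E_k\Phi_{k+1}\le\Phi_k-\delta_k^2$. Telescoping, with $\Phi_k\ge0$ and $\Phi_1\le192LF+3\epsilon_0^2=99\epsilon_0^2$, gives the last claim. □

**Proof of Lemma 4.** Call a round counted in the lemma a *visit*. Let $\tau$ be a stopping time at which a visit occurs, and condition on the history before round $\tau$. For $k\ge\tau$ let $S_k=\sum_{l=\tau}^k\delta_l^2$. This sum is known before round $k$.

*Bounding the total risk.* We claim that on every sample path
$$\sum_{k\ge\tau}p_k\,\delta_k^4/S_k^2<9.\tag{2}$$
Let $\bar r_i$ count the rounds at level $i$ before $\tau$, so that $\sum_i\bar r_i<\tau$. Let $\ell_k$ count the rounds in $[\tau,k]$ at level $j_k$. Then $\delta_k^2/S_k\le1/\ell_k$ and $r_k=\bar r_{j_k}+\ell_k$. Each pair $(j_k,\ell_k)$ occurs at most once.

At a noisy level, the $k$-th term of (2) is at most
$$\frac{(\bar r_{j_k}+\ell_k)^2}{k^2\ell_k^2}\le\frac{2(\bar r_{j_k}/\tau)^2}{\ell_k^2}+\frac2{k^2}.$$
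At a quiet level it is at most $s_{j_k}/\ell_k^2$, and the $s_i$ of all quiet levels sum to at most $4/3$. The total is therefore at most $(2+2+\frac43)\frac{\pi^2}6<9$.

*Escaping with probability one half.* We use the weighting argument of Hájek & Rényi (1955). Let $\Delta_l=Z_l-\mathbb E_lZ_l$, and consider the martingale $Y_k=\sum_{l=\tau}^k\Delta_l/S_l$. By Lemma 3, (2) and the martingale maximal inequality,
$$\mathbb P\big(\sup_k|Y_k|>1/4\big)\le16\cdot65^2\cdot9\eta<1/2 .$$
Outside this event, summation by parts gives
$$\sum_{l=\tau}^k\Delta_l=S_kY_k-\sum_{l=\tau}^{k-1}(S_{l+1}-S_l)Y_l\le S_k/2 .$$
Lemma 3 then yields $\Phi_{k+1}\le\Phi_\tau-S_k+\sum_{l=\tau}^k\Delta_l\le\Phi_\tau-S_k/2$ for all $k\ge\tau$.

*Counting visits.* If $k$ is the $m$-th visit after $\tau$, then $S_{k-1}\ge m\epsilon_j^2$. Also $\Phi_k\ge\Phi_\tau-192\epsilon_j^2$, because both rounds have level $j$ and both values lie in $I$. Outside the event above, this forces $m\le384$. So with probability at least $1/2$ there are at most $385$ visits from $\tau$ on.

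Taking $\tau$ to be visit number $385n+1$ and using induction, the number of visits exceeds $385n$ with probability at most $2^{-n}$. Its expectation is at most $770$. □

**Proof of Lemma 5.** Let $W_k=\phi(j_k)\|\nabla f(\mathbf x_k)\|^4/\delta_k^4$. A silent round doubles the ratio $\|\nabla f(\mathbf x_k)\|/\delta_k$. A broadcast adds at most $1/4$ to this ratio and then halves it. After a regular round, therefore, $W_{k+1}\le64\phi(j_k)$.

Now let $\rho_k>1$. A broadcast gives $W_{k+1}\le4(5/8)^4W_k$, and silence gives $W_{k+1}\le64W_k$. Silence requires a failure, since otherwise $\|\mathbf u_k\|\ge\frac78\delta_k$. As $4(5/8)^4+64\eta<2/3$, every round satisfies
$$\mathbb E_kW_{k+1}\le\tfrac23W_k+64\,\phi(j_k)\mathbf 1[k\text{ regular}].$$

The event $\{k\le\bar k\}$ is determined before round $k$. Since $\bar k\le T$, all sums below are finite. Round 1 is regular, so $W_1\le\phi(0)\le G_\phi$. Summing over $k\le\bar k$ gives
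$$\mathbb E\sum_{k\le\bar k}W_k\le\tfrac23\,\mathbb E\sum_{k\le\bar k}W_k+65G_\phi ,$$
so the left side is at most $195G_\phi$. Finally, $\phi(j_k)\rho_k^4\le W_k+\phi(j_k)\mathbf 1[k\text{ regular}]$. □

### A.2. Proof of the Main Theorem

Let $\bar n_j$ be the expected number of regular rounds of the whole run with level $j$ and $\mathbf x_k\in X$. Lemma 3 gives $\bar n_j\le99\cdot4^j$. Lemma 4, applied to each interval of a cover, gives $\bar n_j\le770\,\mathcal N_X(\epsilon_j)$. Hence $\bar n_j\le770n_j$. Also $\bar n_0\ge1$.

Fix $J\ge0$, and let $\phi$ be either the constant $1$ or $\phi(j)=\ln(e+|j-J|)$. In both cases $\phi\ge1$, $\phi(J)=1$ and $\phi(j\pm1)\le2\phi(j)$.

**Bounding $G_\phi$.** The negative levels contribute at most $\sum_{j<0}99\cdot4^j2^{-j}\phi(0)=99\phi(0)$.

For $j>J$ we have $\phi(j)\le s_j/s_J$, and a round at level $j$ lasts at least $s_j$ iterations. All rounds $k<\bar k$ end within the first $T$ iterations, so $\sum_{k<\bar k}s_{j_k}\le T$. If $j_{\bar k}>J$, then $\bar k>1$ and $s_{j_{\bar k}}\le4s_{j_{\bar k-1}}\le4T$. The levels above $J$ thus contribute at most $5T/s_J\le4^{-J}M$. Altogether,
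$$G_\phi\le\frac M{4^J}+100\sum_{j=0}^J\bar n_j\phi(j).\tag{3}$$

**Bounding the broadcasts.** There are at most $\bar k$ broadcasts. Lemma 5 and (3) with $\phi=1$ give $\mathbb E\bar k=O(R)$.

**Bounding the uploads.** Take $\phi(j)=\ln(e+|j-J|)$ and $w_j=e^{-2\phi(j)}$. Then $\sum_jw_j\le e^{-2}+2/e<1$. For $k\le\bar k$, let $y_k=\max\{0,\ln(w_{j_k}\bar k/r_k)\}$. We have
$$b_k\le3+2\ln(\bar k/r_k)\le7\phi(j_k)+2y_k .$$
Along the rounds of any one level, $r_k$ takes the values $1,2,\dots$ in turn. Therefore
$$\sum_{k\le\bar k}y_k^2\le\sum_j\int_0^{w_j\bar k}\ln^2\frac{w_j\bar k}r\,dr=2\bar k\sum_jw_j\le2\bar k .$$
Using $2y_k\rho_k^2\le y_k^2+\rho_k^4$, we obtain
$$\sum_{k\le\bar k}b_k\rho_k^2\le10\sum_{k\le\bar k}\phi(j_k)\rho_k^4 .\tag{4}$$
By Lemma 5 and (3) with the best $J$, the expectation of (4) is $O(Q)$. Each client uploads at most $\sum_{k\le\bar k}b_k$ times, which proves the upload bound.

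**Bounding the error.** Each iteration of round $k$ has squared gradient norm at most $\rho_k^2\delta_k^2$.

A quiet round lasts one iteration. By Lemma 5 with $\phi(j)=\epsilon_j^2$ and by Lemma 3, the quiet rounds contribute at most $196\cdot99\,\epsilon_0^2=O(LF)$ in expectation.

A noisy round lasts at most $2b_ks_{j_k}$ iterations, so it contributes at most $2\Lambda(\sigma^2/N)b_k\rho_k^2$. By (4), these rounds contribute $O(\sigma^2Q/N)$ in expectation. Dividing by $T$ completes the proof. □

### A.3. Proofs of the Corollaries

**Proof of Corollary 7.** For $a>0$ we have $\sum_{j=0}^J2^{aj}\ln(e+J-j)=O_a(2^{aJ})$.

*Part 1.* If $M\ge1$, use $n_j\le4^j$ and $4^J\asymp\sqrt M$ to get $Q=O(\sqrt M)$. If $M<1$, then $s_0=\Lambda T/M>T$, so the first block does not end. No message is sent, and $\mathcal E_T\le\epsilon_0^2\le\epsilon_0^2/\sqrt M=\sigma\sqrt{2LF/(NT)}$.

*Part 2.* The run does not depend on $T$, and $\sum_j4^{-j}\bar n_j\le99$ by Lemma 3. Hence $\bar n_j=o(4^j)$. Dominated convergence gives $\sum_{j=0}^J\bar n_j\ln(e+J-j)=o(4^J)$. Fix $\lambda>1$ and take $4^J\asymp\lambda\sqrt M$ in (3). Then $G_\phi\le(O(1/\lambda)+o(1))\sqrt M$. Use this estimate in Section A.2, and let first $T$ and then $\lambda$ tend to infinity.

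*Parts 3 and 4.* Take $2^{(2+a)J}\asymp M/\kappa$ and $J=\lceil\log_4M\rceil$, respectively. □

**Proof of Corollary 8.** The set $X=\{f\le f^\star+4F/\zeta\}$ is compact. Since $\Phi_k$ is a nonnegative supermartingale, the iterates ever leave $X$ with probability at most $\zeta\Phi_1/(768LF)<\zeta/2$.

Łojasiewicz (1963) proved that near each critical point $\mathbf z$ of a real analytic function,
$$|f(\mathbf x)-f(\mathbf z)|^\theta\le c\|\nabla f(\mathbf x)\|$$
for some $c>0$ and $\theta\in(1/2,1)$. Near a nondegenerate critical point of a $C^2$ function, Taylor's theorem gives the same inequality with $\theta=1/2$. Near any other point, $\|\nabla f\|$ is bounded away from zero.

Cover $X$ by finitely many such neighborhoods, and let $\theta$ be the largest exponent. For small $\epsilon$, the $\epsilon$-critical values on $X$ lie in a bounded number of intervals of length $O(\epsilon^{1/\theta})$. Thus $n_j=O(2^{aj})$ with $a=2-1/\theta<1$. Apply Theorem 6 with $J$ chosen as in parts 3 and 4 above. Markov's inequality for the error and for $\sum_{k\le\bar k}b_k$, which bounds the messages of every node, completes the proof. □

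## B. Lower Bound Proofs

### B.1. The Hard Function

We use a randomly rotated chain (Carmon et al., 2020) whose next link is revealed only with small probability (Arjevani et al., 2023). The links have decreasing scales, as in Yue et al. (2023) and Masiha et al. (2026). Odd and even links belong to different clients, as in Arjevani & Shamir (2015). The additional property we need is control of the nearly critical values at every scale.

Fix smooth nondecreasing functions $\Psi$ and $\Theta$ such that:

- $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$, and $\Psi'\le2$.
- $0\le\Theta\le32$ and $\Theta'\le4$, with $\Theta'=4$ on $[-1,5]$ and $\Theta'=0$ outside $[-2,6]$.

Take $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$. Let $S^2=\sum_l\lambda_l^2$ and $D=100S$. Put $z_0=3$ and $z_l=\langle\mathbf v_l,\mathbf x\rangle/\lambda_l$, and define
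$$P_l=\lambda_l^2\Psi(z_{l-1})\Theta(z_l),\qquad H_l=\big(1-\Psi(\|\mathbf x\|/D)\big)P_l,\qquad h=\tfrac12\|\mathbf x\|^2-\sum_{l=1}^nH_l .$$

**Lemma 11.** *The following hold with absolute constants.*

1. *$h$ is $L_0$-smooth for some $L_0=O(1)$, $h(\mathbf 0)-\inf h\le32S^2$, and $\|\nabla H_l\|\le69\lambda_l$.*
2. *If $\|\nabla h(\mathbf x)\|<\lambda_m$, then $\|\mathbf x\|<D$ and $z_1,\dots,z_m>2$.*
3. *The set $\{h(\mathbf x):\|\nabla h(\mathbf x)\|\le\epsilon\}$ lies in an interval of length $O(B^2)$, where $B^2=\epsilon^2+\sum_{l:\lambda_l\le\epsilon}\lambda_l^2$.*

*Proof.* *Part 1.* The sum $P=\sum_lP_l$ takes values in $[0,32S^2]$. Its derivative along $\mathbf v_l$ is
$$\lambda_l\Psi(z_{l-1})\Theta'(z_l)+\frac{\lambda_{l+1}^2}{\lambda_l}\Psi'(z_l)\Theta(z_{l+1})\in[0,68\lambda_l],\tag{5}$$
where the second term is absent for $l=n$. The Hessian of $P$ is tridiagonal in the basis $(\mathbf v_l)$, with bounded entries. The radial factor has gradient norm at most $2/D$ and Hessian norm $O(D^{-2})$. The product rule gives the smoothness and the bound on $\nabla H_l$, and also $\|\nabla\sum_lH_l\|\le69S$. The gap bound follows from $h(\mathbf 0)\le0$ and $h\ge-32S^2$.

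*Part 2.* We have $\|\mathbf x\|<\lambda_m+69S<D$, so the radial factor equals $1$ near $\mathbf x$. Suppose $l\le m$ is the first index with $z_l\le2$. Then $\Psi(z_{l-1})=1$. By (5), the derivative of $h$ along $\mathbf v_l$ is at most $\lambda_l(z_l-\Theta'(z_l))\le-\lambda_l$, a contradiction.

*Part 3.* Let $\|\nabla h(\mathbf x)\|\le\epsilon$ and $m=\#\{l:\lambda_l>\epsilon\}$. If $m=0$, then $\|\mathbf x\|\le70B$, and so $|h(\mathbf x)|=O(B^2)$.

If $m\ge1$, part 2 applies. For $l\le m$, the derivative of $h$ along $\mathbf v_l$ equals $\lambda_l(z_l-\Theta'(z_l))$. It is smaller than $\lambda_l$, so $z_l\in(2,5)$. Hence $\sum_{l\le m}\lambda_l^2(z_l-4)^2\le\epsilon^2$.

Let $\mathbf y$ be the component of $\mathbf x$ orthogonal to $\mathbf v_1,\dots,\mathbf v_m$. Projecting $\nabla h$ onto the same subspace and using (5) gives $\|\mathbf y\|\le69B$. Finally,
$$h(\mathbf x)=(8-\Theta(4))\sum_{l\le m}\lambda_l^2+\frac12\sum_{l\le m}\lambda_l^2(z_l-4)^2+\frac12\|\mathbf y\|^2-\sum_{l>m}P_l .$$
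The first term does not depend on $\mathbf x$, and the others are $O(B^2)$. □

**The clients and their oracles.** If $i\equiv l\pmod2$, let $\omega_{il}$ be $N$ divided by the number of clients with the parity of $l$. Otherwise let $\omega_{il}=0$. Then $\omega_{il}\le3$ and $\operatorname{avg}_i\omega_{il}=1$. Client $i$ holds
$$h_i=\tfrac12\|\mathbf x\|^2-\sum_l\omega_{il}H_l .$$
Since $|\omega_{il}-1|\le2$, the estimates in part 1 give $\|\nabla h_i-\nabla h\|\le138S$.

At a query $\mathbf x$, let $m=\max\{l\ge0:z_l>1\}$. Then $\nabla H_l(\mathbf x)=\mathbf 0$ for $l\ge m+2$. Set $H_{n+1}=0$, $\pi_{n+1}=1$, and $\pi_l=\min\{1,(207\lambda_l/\sigma)^2\}$ for $l\le n$. The oracle draws $\xi$ uniformly from $[0,1]$ and returns
$$\mathbf x-\sum_{l\le m}\omega_{il}\nabla H_l(\mathbf x)-\frac{\mathbf 1[\xi\le\pi_{m+1}]}{\pi_{m+1}}\,\omega_{i,m+1}\nabla H_{m+1}(\mathbf x).\tag{6}$$
This is unbiased for $\nabla h_i(\mathbf x)$, and its variance is at most $\sigma^2$.

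**Lemma 12.** *Let the frame $(\mathbf v_l)$ be uniformly random. If $d$ is large enough in terms of $N$, $T$ and the $\lambda_l$, then every protocol satisfies the following.*

1. *Suppose a value $\lambda$ occurs $m'\ge1$ times among the $\lambda_l$. With probability at least $3/4$, $\|\nabla h(\mathbf x^{(t)})\|\ge\lambda$ for all $t<T$ with $t\le m'\sigma^2/(8\cdot207^2N\lambda^2)$.*
2. *With probability at least $3/4$, every iterate preceded by fewer than $n-1$ broadcasts has $\|\nabla h(\mathbf x^{(t)})\|\ge\lambda_n$.*

*Proof.* Fix the protocol's randomness, the oracle variables $\xi_{i,t}$, and a set $\mathcal B$ of broadcast times. Give client $i$ a counter $c_i$, initially $0$. In iteration $t$, increase it by one if $c_i<n$, $\omega_{i,c_i+1}\ne0$ and $\xi_{i,t}\le\pi_{c_i+1}$. Then, if $t\in\mathcal B$, set all counters to their maximum. The counters do not depend on the frame.

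*A simulated run.* Run the protocol with two changes. First, oracle (6) uses $m=\max\{l\le c_i:z_l>1\}$. Second, broadcasts occur exactly at the times in $\mathcal B$, with an empty message if the server has none. Extend the protocol arbitrarily to histories on which it is undefined.

By induction, client $i$'s view depends on the frame only through $\mathbf v_1,\dots,\mathbf v_{c_i}$. Indeed, a response involves no later vector except possibly $\mathbf v_{c_i+1}$, and it involves that vector only when the counter increases. Assign to each query the counter of its client, and to each iterate the maximum counter.

Consider a simulated point $\mathbf x$ with counter $c$, and let $l>c$. Given $\mathbf v_1,\dots,\mathbf v_c$, the vector $\mathbf v_l$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Hence
$$\mathbb P\big(\|\mathbf x\|\le2D,\ z_l>1\big)\le\frac{4D^2}{(d-n)\lambda_n^2}.$$
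Take a union bound over the $2^T$ sets $\mathcal B$, the $(N+1)T$ points and the $n$ indices. For large $d$, with probability at least $7/8$ none of these events occurs.

*The real run.* In that case, induction on $t$ shows that the real run equals the simulated run for its own set of broadcast times. When $\|\mathbf x\|\le2D$, the two definitions of $m$ agree. When $\|\mathbf x\|>2D$, both oracles return $\mathbf x$. By Lemma 11(2), an iterate with counter $c<n$ has gradient norm at least $\lambda_{c+1}$.

For part 1, the maximum counter can pass all links of scale $\lambda$ only after $m'$ distinct oracle calls with $\xi\le(207\lambda/\sigma)^2$. By Markov's inequality, this happens within the stated time with probability at most $1/8$.

For part 2, parity allows each counter to increase at most once between consecutive broadcasts. After $r$ broadcasts, the maximum counter is therefore at most $r+1$. □

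### B.2. Proof of Theorem 9

Rescale by $f_i(\mathbf x)=(L_0/L)\,h_i(L\mathbf x/L_0)$, with starting point $\mathbf 0$. This makes $f$ an $L$-smooth function and preserves gradient norms and variances. Use $m_j$ links of scale $\epsilon_j$ for each $j_0\le j\le J$. By Lemma 11, for an absolute constant $C\ge8\cdot207^2$,
$$f(\mathbf 0)-f^\star\le\frac CL\sum_{j=j_0}^Jm_j\epsilon_j^2,\qquad\mathcal N(\epsilon_i)\le C\Big(1+\sum_{j=\max\{i,j_0\}}^Jm_j4^{i-j}\Big).$$

Let $C_q=2C/(1-q/4)$, assume $\nu_0\ge C_q$, and set $m_j=\lfloor\nu_j/C_q\rfloor$. Since $\nu_j\le q^{j-i}\nu_i$ for $j\ge i$, we get $\mathcal N(\epsilon_i)\le C+\nu_i/2\le\nu_i$ for all $i\ge0$.

Let $t_j=m_j\sigma^2/(CN\epsilon_j^2)$, so that $t_{j+1}\ge4t_j$. The series $\sum_j\nu_j4^{-j}$ converges. We can thus fix $j_0$, independently of $J$ and $T$, so that $t_{j_0}\ge4$ and the bound on the gap is at most $F$. Then $S^2=O(LF)$, and every instance lies in $\mathcal P(\nu)$. For $J\ge2j_0$, monotonicity of $\nu$ gives
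$$n=\sum_{j=j_0}^Jm_j=\Omega_q\Big(\sum_{j=0}^J\nu_j\Big).$$

*Part 1.* Let $J$ be the largest index with $t_J<T$. For large $T$ we have $J\ge2j_0$. From $t_{J+1}\ge T$ we get $4^{-J}M=O(\nu_J)$, and so $R_\nu=O_q(n)$.

The intervals $(t_j/4,t_j]$ for $j_0\le j\le J$ are disjoint, and each contains at least $t_j/2$ integers. By Lemma 12(1), $\mathbb E\|\nabla f(\mathbf x^{(t)})\|^2\ge\frac34\epsilon_j^2$ on the $j$-th interval. Averaged over the frame,
$$T\,\mathcal E_T\ge\frac38\sum_{j=j_0}^Jt_j\epsilon_j^2=\frac{3n\sigma^2}{8CN}.$$
Some fixed frame attains at least this average.

*Part 2.* Take $J$ large enough that $n\ge2$. Suppose the protocol makes at most $(n-1)/4$ broadcasts in expectation on every instance. With probability at least $3/4$, it makes fewer than $n-1$. By Lemma 12(2), with probability at least $1/2$ every iterate then has gradient norm at least $\epsilon_J$. Some instance therefore has $\mathcal E_T\ge\epsilon_J^2/2$. □

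### B.3. Proof of Proposition 10

If $\sin^2x+y^2\le\epsilon^2$, then $1-|\cos x|\le\sin^2x$ shows that $f(x,y)$ is within $\epsilon^2$ of $1$ or of $-1$. Hence $\mathcal N(\epsilon)\le4$.

Let batch $r$ last $K_r$ iterations, use the point $(x_r,y_r)$, and end with a step of size $\gamma_r$. Truncate the last batch so that $\sum_rK_r=T$. Define
$$\Gamma_r=\sum_{l<r}\gamma_l,\qquad W=\max_r\sum_{l\ge r:\ \Gamma_l\le\Gamma_r+1}K_l,$$
and let $r^*$ attain the maximum.

*The first coordinate.* Each map $x\mapsto x+\gamma_r\sin x$ is a bijection of $[0,\pi]$. We can therefore choose the starting point so that $x_{r^*}=1$. Then $x\in[1,2]$ for $W$ iterations, and these contribute at least $W/2$ to $T\mathcal E_T$.

*The second coordinate.* At least $T-W$ iterations lie in batches with $\Gamma_r>1$. For such $r$, let $r'$ be the first index with $\Gamma_{r'}\ge\Gamma_r-1$. Then $\frac12\le\Gamma_r-\Gamma_{r'}\le1$. Using $1-\gamma\ge4^{-\gamma}$ on $[0,1/2]$ and the Cauchy–Schwarz inequality,
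$$\mathbb E y_r^2=\frac{\sigma^2}N\sum_{l<r}\frac{\gamma_l^2}{K_l}\prod_{l<m<r}(1-\gamma_m)^2\ge\frac{\sigma^2}{16N}\sum_{l=r'}^{r-1}\frac{\gamma_l^2}{K_l}\ge\frac{\sigma^2}{64NW}.$$

Adding the two contributions,
$$T\mathcal E_T\ge\frac W2+\frac{(T-W)\sigma^2}{64NW}.$$
This is $\Omega(T)$ if $W\ge T/2$, and $\Omega(\sigma\sqrt{T/N})$ otherwise. □
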